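# On the decidability of first-order conditions in multiobjective problems with piecewise linear directional derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiobjective problems in $n$ variables with inequality constraints and $r\ge1$ equality constraints. All functions are continuous, and Hadamard directionally differentiable at the reference point. The derivatives are called *stationary* if some problem having them attains a local Pareto minimum at that point. This is the strongest necessary condition that depends on the derivatives alone. For piecewise linear derivatives we characterize it by a homotopy condition. For rational piecewise linear derivatives we prove that it is algorithmically undecidable if and only if $r$ is odd, $r\ge3$ and $n\ge2r$. The same classification holds for the weakest qualification on such derivatives that ensures positive multipliers. When the derivatives of the objectives and of the inequality constraints are also convex, both conditions are decidable for all $n$ and $r$. The proof establishes a topological threshold: for even $k\ge2$, the extendability of maps into the $k$-sphere over rational polyhedra of $\mathbb R^d$ is decidable exactly when $d\le 2k$.

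**Keywords.** Multiobjective optimization, constraint qualification, necessary conditions for Pareto minimum, Hadamard derivative, nonsmooth equality constraints, extension problem, undecidability.

**Mathematics Subject Classification.** 90C29, 90C46, 55S36, 03D35.

## 1. Introduction

A first-order optimality condition uses the derivatives of a problem to discard points that cannot be minima. For differentiable problems the Fritz John rule discards every point that can be discarded in this way, and it is checked by linear programming. It is natural to ask which condition plays this role when only directional derivatives exist, and whether it can still be checked.

Halkin [7] proves the multiplier rule for equality constraints that are continuous near the point and Fréchet differentiable at it. Maeda [9] introduces qualifications that involve the objectives and make all their multipliers positive.

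Giorgi, Jiménez and Novo [6] develop such qualifications for Dini and Hadamard differentiable functions. Their multiplier rules keep two restrictions: the equality constraints are Fréchet differentiable, and the other derivatives are convex. Dolgopolik [3] gives a qualification and optimality conditions for quasidifferentiable equality constraints.

Franek and Krčál [5] are the closest to us in method. They show that the solvability of a system of equations under all perturbations of a given size is equivalent to an extension problem for maps into a sphere $\mathbb S^k$. They deduce decidability and undecidability results, including undecidability for systems with inequalities on cubes of unrestricted dimension. We borrow their idea of passing to an extension problem.

Čadek, Krčál, Matoušek, Vokřínek and Wagner prove that the extension problem is decidable for complexes of dimension at most $2k-1$ [2], and undecidable in dimension $2k$ for even $k\ge2$ [1]. Vokřínek [13] proves that it is decidable for odd $k$. These theorems concern abstract complexes, whereas the directions of an optimization problem lie in a space of fixed dimension.

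Here we drop both restrictions of [6] and determine the strongest first-order necessary condition for piecewise linear derivatives. These are the derivatives of piecewise smooth functions [12]. For rational data, our main result is that this condition

> is undecidable if and only if the number $r$ of equalities is odd, $r\ge3$, and the number of variables is at least $2r$.

Thus an algorithm exists for five variables and three equalities, and for any number of variables and four equalities. None exists for six variables and three equalities, although the local minimality of an explicitly given semialgebraic problem is decidable by Tarski's theorem.

Once the condition is identified, the known extension theorems settle the cases $r=1$, $r$ even and $n\le2r-2$. By a general position embedding they also settle $n\ge4r-2$. We close the remaining range with a new algorithm for $n=2r-1$ and a new undecidability construction for $n=2r$.

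Section 2 fixes the notation and states the results that we quote. Section 3 relates stationarity to an extension problem and finds the dimensions in which that problem is decidable. Section 4 draws the consequences for optimality conditions and constraint qualifications, and ends with two examples.

## 2. Notations and preliminaries

Inequalities between vectors are understood componentwise. We consider the problem
$$\text{(MOP)}\qquad \operatorname{Min}\{f(x):x\in S\},\qquad S=\{x: g(x)\le0,\ h(x)=0\},$$
where $x\in\mathbb R^n$ and $f,g,h$ take values in $\mathbb R^p,\mathbb R^m,\mathbb R^r$, with $p,r\ge1$ and $m\geq0$. The reference point is $0$. After dropping inactive constraints and subtracting $f(0)$, we may suppose that $f,g,h$ vanish there.

The point $0$ is a *local Pareto minimum* if no $x\in S$ near $0$ satisfies $f(x)\le0$, $f(x)\ne0$. It is a *weak* one if no such $x$ satisfies $f(x)<0$, and a *strict* one if no such $x\ne0$ satisfies $f(x)\le0$. The tangent (contingent) cone is denoted by $T(S,0)$.

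The Hadamard derivative is $df(0,v)=\lim_{(t,u)\to(0^+,v)}f(tu)/t$. If it exists for all $v$, it is continuous and positively homogeneous, and $f(tv)/t$ converges to it uniformly on compact sets.

**Definition 2.1.** A *datum* is a triple $D=(F,G,H)$ of continuous positively homogeneous maps from $\mathbb R^n$ to $\mathbb R^p,\mathbb R^m,\mathbb R^r$. A *realization* of $D$ is a problem (MOP) whose functions are continuous near $0$ and have Hadamard derivatives $F,G,H$ at $0$.

**Definition 2.2.** Let $D$ be a datum.

(a) $D$ is *stationary* if $0$ is a local Pareto minimum of some realization.

(b) $D$ satisfies (KT) if there exist $\lambda>0$, $\mu\ge0$ and $\nu$ such that
$$\langle\lambda,F(v)\rangle+\langle\mu,G(v)\rangle+\langle\nu,H(v)\rangle\ge0\qquad\forall v\in\mathbb R^n.$$

(c) $D$ is *qualified* if it satisfies (KT) or is not stationary.

Stationarity is necessary for local minimality, and it implies every necessary condition that depends only on the datum. Condition (KT) is condition (15) of [6]. A qualification that depends only on the datum and ensures (KT) at local Pareto minima, such as the Cottle qualification of [6], implies (c). Hence (c) is the weakest qualification of this kind.

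We write
$$\varphi=\max\{F_1,\dots,F_p,G_1,\dots,G_m\},\qquad U=\{v:\varphi(v)<0\},\qquad Z=\{v:H(v)=0\}.$$
Let $\Sigma$ be the boundary of $[-1,1]^n$. A datum is *piecewise linear* (PL) if its maps are affine on the simplices of a finite triangulation of $\Sigma$. It is *rational* if the vertices and the values at them are rational. These numbers are the input of our algorithms.

All simplicial complexes are finite and all polyhedra are compact. A subcomplex is *full* if it contains every simplex whose vertices it contains. Its *open star* is the set of points having a positive barycentric coordinate at one of its vertices. Homology and cohomology have integer coefficients. A map with empty domain counts as null-homotopic. We use the following classical facts [8, 14].

**(T1)** For polyhedra $B\subset P$, the extendability to $P$ of a map defined on $B$ depends only on its homotopy class.

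**(T2)** A full subcomplex is a deformation retract of its open star.

**(T3)** For $k\geq 1$, a map from the boundary of a compact connected oriented $(k+1)$-manifold to $\mathbb S^k$ extends to the manifold if and only if its total degree is zero.

**(T4)** Let $k\ge2$ be even. The Whitehead square $[\mathrm{id},\mathrm{id}]\in\pi_{2k-1}(\mathbb S^k)$ has infinite order. The loop space $\Omega\mathbb S^{k+1}$ is homotopy equivalent to a cell complex $J=\mathbb S^k\cup e^{2k}\cup e^{3k}\cup\cdots$. Suitable generators $\iota\in H^k(J)$ and $\gamma\in H^{2k}(J)$ satisfy $\iota^2=2\gamma$.

The *extension problem* asks whether a simplicial map $\psi:A\to\mathbb S^k$, defined on a subcomplex of a complex $X$, has a continuous extension to $X$.

**Proposition 2.1.**

(a) The extension problem is decidable for $k\le1$ ([5], Lem. 2.4) and for all odd $k$ ([13], Th. 1).

(b) It is decidable whether a simplicial map into a sphere is null-homotopic.

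Part (b) is proved in [4] for simply connected targets. For $k\le1$ it follows by applying (a) to a cone.

**Proposition 2.2** (Matiyasevich [11]). No algorithm decides whether a finite system of equations of the forms $u=1$, $u+v=w$, $uv=w$ has an integer solution.

We say that $H$ is *inessential on $U$* if the map $H:U\setminus Z\to\mathbb R^r\setminus\{0\}$ is homotopic to the restriction of a continuous map $U\to\mathbb R^r\setminus\{0\}$.

**Lemma 2.1.** Let $B\subset P$ be polyhedra such that $P$ is a deformation retract of $U$ and $B$ is a deformation retract of $U\setminus Z$. Then $H$ is inessential on $U$ if and only if $H|_B$ has a zero-free continuous extension to $P$.

*Proof.* The direct implication follows by restriction and (T1). For the converse, compose the extension with a retraction $U\to P$. The resulting map agrees with $H$ on $B$, so it is homotopic to $H$ on $U\setminus Z$. □

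## 3. Stationarity and extension problems

Let $D$ be a PL datum. A triangulation of $\Sigma$ is *adapted* if, on each simplex, each of $\varphi,H_1,\dots,H_r$ is affine and does not take values of both signs. It can be obtained by cutting along finitely many hyperplanes and subdividing. For rational data this can be done by an algorithm.

Let $\mathcal T$ be the barycentric subdivision of an adapted triangulation. Let $X$ be the full subcomplex of $\mathcal T$ on the vertices with $\varphi<0$, and $A$ the full subcomplex on the vertices with $\varphi<0$ and $H\ne0$.

Every simplex of $\mathcal T$ has a vertex at which $\varphi,H_1,\dots,H_r$ have the same signs as on its relative interior: the barycenter of the largest original simplex involved. Consequently,
$$U\cap\Sigma\ \text{ is the open star of }X,\qquad (U\setminus Z)\cap\Sigma\ \text{ is the open star of }A.\tag{1}$$
Note also that $H$ maps each simplex into a closed orthant.

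**Theorem 3.1.** For a PL datum the following statements are equivalent.

(a) Some realization has a local weak Pareto minimum at $0$.

(b) Some realization by semialgebraic, piecewise quadratic functions has a strict local Pareto minimum at $0$.

(c) $H$ is inessential on $U$.

(d) $H|_A$ has a zero-free continuous extension to $X$.

In particular, each of them is equivalent to stationarity.

*Proof.* Clearly (b) implies (a). By (1), (T2) and Lemma 2.1, (c) is equivalent to (d).

1\. (a) ⇒ (d). The set $X$ is a compact subset of $U$. For small $t>0$ we therefore have $f(tv)<0$ and $g(tv)<0$ for all $v\in X$. Weak minimality forces $h(tv)\ne0$. The zero-free maps $v\mapsto h(tv)/t$ converge uniformly to $H$ on $X$, and $H$ has no zero on $A$. So, for small $t$, their restrictions to $A$ are homotopic to $H|_A$ in $\mathbb R^r\setminus\{0\}$. Now apply (T1).

2\. (d) ⇒ (b). Let $\Phi$ be the extension, and put
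$$W=\{(v,t)\in\Sigma\times[0,1]:\varphi(v)+t\le0\},\qquad Z_0=\{(v,0)\in W:H(v)=0\}.$$

a) We first construct a zero-free map on $W\setminus Z_0$. Let $(v,t)\in W$ with $t>0$, so that $v\in U$. Let $\beta_w(v)$ be the barycentric coordinate of $v$ at the vertex $w$ of $\mathcal T$. Define
$$c=\max\{0,\,t-2\|H(v)\|\},\qquad \theta=\min\{1,\max\{0,\,2\|H(v)\|/t-1\}\},$$
$$R(v,t)=\frac{\sum_{w\in A}\beta_w(v)\,w+c\sum_{w\in X\setminus A}\beta_w(v)\,w}{\sum_{w\in A}\beta_w(v)+c\sum_{w\in X\setminus A}\beta_w(v)}\in X,$$
where the sums run over vertices. The denominator is positive by (1), because $c=0$ implies $H(v)\ne0$. Set
$$\Psi_0(v,t)=(1-\theta)\,\Phi(R(v,t))+\theta H(v).$$

If $\theta=0$, this vector is nonzero. If $\theta>0$, then $c=0$, so $R(v,t)$ belongs to $A$ and to a simplex containing $v$. Then $\Phi(R(v,t))=H(R(v,t))$ and $H(v)$ are nonzero vectors of one closed orthant, and again $\Psi_0(v,t)\ne0$.

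Since $\Psi_0(v,t)=H(v)$ whenever $\|H(v)\|\ge t$, the formula $\Psi_0(v,0)=H(v)$ extends $\Psi_0$ continuously to $W\setminus Z_0$.

b) Next we make this map piecewise affine. Triangulate $\Sigma\times[0,1]$ so that $W$ and $\Sigma\times\{0\}$ are subcomplexes, $Z_0$ is a full subcomplex, and $H$ is affine on the simplices of $\Sigma\times\{0\}$. Let $W'$ consist of the simplices of $W$ that have no vertex in $Z_0$. Subdivide $W'$ so finely that the affine interpolant of $\Psi_0$ has no zero on it.

Every simplex of $W$ is the join of a simplex of $Z_0$ and a simplex of $W'$, one of which may be empty. Extend the interpolant affinely along these joins, with value $0$ on $Z_0$. The resulting map vanishes only on $Z_0$ and equals $H$ where $t=0$. Extend it by $H$ to $\Sigma\times\{0\}$, and then to a piecewise affine map $\Psi$ on $\Sigma\times[0,1]$.

c) For small $x\ne0$, put $v=x/\|x\|_\infty$ and $t=\|x\|_2^2/\|x\|_\infty$. Define
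$$f_i(x)=F_i(x)+\|x\|_2^2,\qquad g_j(x)=G_j(x)+\|x\|_2^2,\qquad h(x)=\|x\|_\infty\Psi(v,t),$$
with value $0$ at the origin. The map $h$ is a piecewise linear function of $(x,\|x\|_2^2)$, and $h(x)=H(x)+O(\|x\|^2)$. Thus we have a semialgebraic, piecewise quadratic realization. If $x\ne0$ is small, $f(x)\le0$ and $g(x)\le0$, then $(v,t)\in W\setminus Z_0$, so $h(x)\ne0$. This proves (b). □

**Remark 3.1.** Statement (d) is an instance of the extension problem with $k=r-1$. As in [5], represent $\mathbb S^{r-1}$ by the boundary of the cross-polytope $\operatorname{co}\{\pm e_1,\dots,\pm e_r\}$. Send each vertex $w$ of $A$ to $\operatorname{sgn}(H_\ell(w))e_\ell$, where $\ell$ is the first index with $H_\ell(w)\ne0$. By the orthant property, this map is simplicial and homotopic to $H|_A$.

The complex $X$ lies in a sphere of dimension $n-1$. We now show that this restriction gains one dimension over the bound of [2]. Two lemmas are needed.

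**Lemma 3.1.** Let $A\subset X$ be subcomplexes of a triangulated sphere $\Sigma$ of dimension at most $2k$, where $k\ge1$. Then $H^{2k}(X,A)$ is free, and $\xi^2=0$ for all $\xi\in H^k(X,A)$.

*Proof.* We may assume that $\dim\Sigma=2k$. In terms of cohomology with compact supports, there is a multiplicative decomposition
$$H^*(X,A)=H_c^*(X\setminus A)=\bigoplus_O H_c^*(X\cap O),$$
where $O$ runs over the components of $\Sigma\setminus A$.

If $O\not\subset X$, the first map in the exact sequence
$$H_c^{2k}(O\setminus X)\to H_c^{2k}(O)\to H_c^{2k}(X\cap O)\to0$$
is onto, because $O$ is a connected oriented manifold and $O\setminus X$ is open and nonempty. Hence $H_c^{2k}(X\cap O)=0$.

If $O\subset X$, the natural map $H_c^*(O)\to H^*(\Sigma)$ is multiplicative and is an isomorphism in degree $2k$. Since $H^k(\Sigma)=0$, the products of classes of degree $k$ vanish in $H_c^{2k}(O)\cong\mathbb Z$. □

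**Lemma 3.2.** Given an odd $q\ge3$, a nonempty complex $P$, classes $z_1,\dots,z_s\in H_q(P)$ and integers $b_1,\dots,b_s$, one can decide whether some map $P\to\mathbb S^q$ has degree $b_i$ on $z_i$ for all $i$.

*Proof.* Attach to $P$ the cone over its $(q-1)$-skeleton. Every map $P\to\mathbb S^q$ extends to the resulting complex $P'$, so we may work with $P'$. This complex is $(q-1)$-connected. By the Hurewicz theorem, each $z_i$ is represented by a simplicial map from a subdivided $q$-sphere into $P'$. The subdivision can be chosen to carry also a simplicial map of degree $b_i$ into $\mathbb S^q$. Such maps can be found by enumeration.

Attach to $P'$ the mapping cylinders of the representing maps, and prescribe the maps of degree $b_i$ on their free ends. The question becomes an extension problem with target $\mathbb S^q$, and Proposition 2.1(a) applies. □

**Theorem 3.2.** There is an algorithm that solves the extension problem for $\psi:A\to\mathbb S^k$ whenever $X$ is a subcomplex of a triangulated sphere of dimension at most $2k$.

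*Proof.* By Proposition 2.1(a) we may suppose that $k\ge2$ is even. Let $Y$ be obtained by attaching to $X$ the simplicial mapping cylinder of $\psi$, and let $E\subset Y$ be the target sphere. By (T1), $\psi$ extends if and only if some map $Y\to\mathbb S^k$ has degree one on $E$.

Excision gives $H^*(Y,E)\cong H^*(X,A)$, with any coefficients and compatibly with products. Moreover $H^{2k}(Y,E)\cong H^{2k}(Y)$, because $k\ge2$. This group is free by Lemma 3.1.

1\. We claim that $\psi$ extends if and only if there is a map $\chi:Y\to J$ such that $\alpha=\chi^*\iota$ satisfies
$$\langle\alpha,[E]\rangle=1,\qquad \alpha^2=0.\tag{2}$$
Necessity is clear, since $\mathbb S^k\subset J$.

Conversely, the first equation allows us to assume that $\chi$ is the identity from $E$ to $\mathbb S^k$. The obstructions to deforming $\chi$ into $\mathbb S^k$, keeping it fixed on $E$, lie in $H^j(Y,E;\pi_j(J,\mathbb S^k))$. For $j<2k$ the coefficients vanish. For $j>2k$ the groups vanish because $\dim X\le2k$. For $j=2k$ the coefficients are $\mathbb Z$, by the relative Hurewicz theorem, and the obstruction is $\chi^*\gamma$. Now $2\chi^*\gamma=\alpha^2=0$ in a free group, so $\chi^*\gamma=0$. This proves the claim.

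2\. The system (2) is equivalent to a linear one. Compute a class $\alpha_0\in H^k(Y)$ with $\langle\alpha_0,[E]\rangle=1$. If there is none, $\psi$ does not extend. For any other such class $\alpha$, the difference $\alpha-\alpha_0$ comes from $H^k(Y,E)$, so its square is zero by Lemma 3.1. Since $k$ is even, (2) becomes
$$\langle\alpha,[E]\rangle=1,\qquad 2\alpha_0\,\alpha=\alpha_0^2 .$$
Write the last equation in a basis of $H^{2k}(Y)$. Every homomorphism $H^k(Y)\to\mathbb Z$ is evaluation on a homology class. Integer linear algebra therefore turns (2) into finitely many equations $\langle\alpha,z_i\rangle=b_i$, with $z_i\in H_k(Y)$ and $b_i\in\mathbb Z$.

3\. Maps $Y\to J\simeq\Omega\mathbb S^{k+1}$ correspond, up to homotopy, to maps from the suspension of $Y$ to $\mathbb S^{k+1}$. Under this correspondence, $\langle\chi^*\iota,z_i\rangle$ is the degree on the suspension of $z_i$. Since $k+1$ is odd, Lemma 3.2 decides whether the required map exists. □

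The tractability of targets such as $J$ is studied in general by Manin [10]. What makes it applicable to $\mathbb S^k$ here is Lemma 3.1.

One more dimension destroys decidability. Quadratic equations will be encoded by Whitehead products, following [1]. To fit them into $\mathbb R^{2k+1}$, we give each quadratic equation its own hypersurface and its own unknowns, and connect the hypersurfaces only through linear equations.

**Theorem 3.3.** Let $k\ge2$ be even. No algorithm decides, given rational polyhedra $B\subsetneq P\subset\mathbb R^{2k+1}$ and a simplicial map $\psi:B\to\mathbb S^k$, whether $\psi$ extends to $P$.

*Proof.* 1. *The equations.* Consider systems in integer unknowns $t_0,\dots,t_{4s}$, $s\geq 1$, of the form
$$t_0=1,\qquad t_{4i-3}t_{4i-2}+t_{4i-1}t_{4i}=0\quad(1\le i\le s),\qquad \sum_{j=0}^{4s}c_{\ell j}t_j=0\quad(1\le \ell\le s'),\tag{3}$$
with integer coefficients $c_{\ell j}$. Every system in Proposition 2.2 can be put in this form. Use a block $(u,0,0,0)$ for each unknown $u$ and a block $(u,v,w,-1)$ for each equation $uv=w$. Linear equations then fix the constant entries, identify the repeated ones and express the remaining relations. Thus the solvability of (3) is undecidable.

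2\. *A hypersurface for each quadratic equation.* In $\mathbb R^{k+1}\times\mathbb R^k$ let
$$N=\{(y,z):1\le\|y\|_\infty\le3,\ \|z\|_\infty\le1\}.$$
The map $(y,z)\mapsto(y/\|y\|_\infty,(\|y\|_\infty,z))$ identifies $N$ with the product of a $k$-sphere and a $(k+1)$-cube. Hence $\partial N\cong\mathbb S^k\times\mathbb S^k$, with factor spheres
$$\{\|y\|_\infty=1,\ z=0\}\qquad\text{and}\qquad\partial N\cap\{y\in\mathbb R_+e_2\}.$$
These lie, respectively, in the closures of the open convex sets
$$\{\|y\|_\infty<1,\ \|z\|_\infty<1\},\qquad\{1<y_2<3,\ |y_i|<1\ (i\ne2),\ \|z\|_\infty<1\},$$
both of which miss $\partial N$.

The translate $N'=N+(6e_1,0)$ meets $N$ in the $2k$-cube $N\cap\{y_1=3\}$. So $\partial(N\cup N')$ is the connected sum of two copies of $\mathbb S^k\times\mathbb S^k$. Remove from it the relative interior of the cube $N\cap\{y_1=-3\}$, and call the result $M_0$.

The manifold $M_0$ is homotopy equivalent to the wedge of its four factor spheres $\sigma_1,\dots,\sigma_4$. With suitable orientations, its boundary represents the sum of Whitehead products $[\sigma_1,\sigma_2]+[\sigma_3,\sigma_4]$. Maps $M_0\to\mathbb S^k$ therefore exist with any degrees $t_1,\dots,t_4$ on these spheres, and their boundary class is $(t_1t_2+t_3t_4)[\mathrm{id},\mathrm{id}]$. By (T1) and (T4), such a map can be taken constant on $\partial M_0$ if and only if $t_1t_2+t_3t_4=0$.

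Let $M$ be the union of $s$ distant integer translates of $M_0$, with factor spheres $\sigma_1,\dots,\sigma_{4s}$. Each $\sigma_j$ lies in the closure of an open convex set $O_j$ disjoint from $M$. Since $H^{2k}(M)=0$, Alexander duality shows that $\mathbb R^{2k+1}\setminus M$ is connected.

3\. *A polyhedron for the linear equations.* Take disjoint oriented $k$-spheres $E_0,\dots,E_{4s}$. For each linear equation $\ell$, take an oriented $(k+1)$-sphere with $\sum_j|c_{\ell j}|$ holes. Glue $|c_{\ell j}|$ of its boundary spheres to $E_j$ by piecewise linear homeomorphisms of degree $\operatorname{sgn}c_{\ell j}$. This produces an abstract polyhedron $L$ of dimension at most $k+1$.

Let $K$ be the union of $M$, $L$ and cylinders joining $\sigma_j$ to $E_j$, compatibly with the orientations, for $1\le j\le4s$. By step 2 and (T3),

$(*)$ the system (3) is solvable if and only if some map $K\to\mathbb S^k$ is constant on $\partial M$ and has degree one on $E_0$.

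4\. *Mapping $K$ into $\mathbb R^{2k+1}$.* Triangulate $K$ so that $M$ has rational vertices and the cylinders have vertices only at their ends. Every subdivision of $L$ extends to the cylinders by joins.

Send each $E_j$, $j\ge1$, to a point of $O_j$. This map is null-homotopic in the connected open set $\mathbb R^{2k+1}\setminus M$, so it extends to a map from $L$ into that set. Subdivide $L$ finely. Move the images of its vertices slightly, one after another, to rational points. Each new point is chosen outside all proper affine subspaces spanned by vertices of $M$ and previously chosen points.

Let $\pi:K\to\mathbb R^{2k+1}$ be the simplexwise affine map that has these values and is the inclusion on $M$. If the subdivision is fine and the moves are small, then $\pi(L)$ misses $M$ and $\pi(E_j)\subset O_j$. By convexity, the points of the $j$th cylinder outside $M$ are also sent into $O_j$. Thus
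$$\pi(K\setminus M)\cap M=\emptyset.\tag{4}$$

Let $\rho,\rho'$ be simplices not contained in $M$. Both have dimension at most $k+1$. Suppose that $\pi(x)=\pi(x')$ with $x\in\rho$ and $x'\in\rho'$. There are two cases.

- The images of the vertices of $\rho$ and $\rho'$ do not affinely span $\mathbb R^{2k+1}$. Then $x$ and $x'$ have equal barycentric coordinates at every vertex of $L$. Otherwise the last vertex at which they differ would have its image in a forbidden subspace. Their coordinates at the vertices of $M$ then agree too, because $\pi$ is injective on $M$. Hence $x=x'$.
- These images do span $\mathbb R^{2k+1}$. Then $\pi(\rho)\cap\pi(\rho')$ has dimension at most $2(k+1)-(2k+1)=1$.

The first case, with $\rho=\rho'$, shows that $\pi$ is injective on each simplex. Let $\Gamma\subset K$ be the preimage of the union of the intersections in the second case. It is a polyhedron of dimension at most $1$. By (4), every fiber of $\pi$ with more than one point lies in $\Gamma$.

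5\. *The double points are harmless.* Since $\dim\Gamma<k$, there is a piecewise linear map $\psi_0:\partial M\cup E_0\cup\Gamma\to\mathbb S^k$ that is constant on $\partial M\cup\Gamma$ and has degree one on $E_0$. Any extension of $\psi_0$ to $K$ is a map as in $(*)$.

Conversely, by (T1), a map as in $(*)$ can be made equal to $\psi_0$ on $\partial M\cup E_0$. Since $\mathbb S^k$ is simply connected and $\dim\Gamma\le1$, its restriction to $\partial M\cup E_0\cup\Gamma$ is then homotopic to $\psi_0$. So $\psi_0$ extends to $K$.

Put $P=\pi(K)$ and $B=\pi(\partial M\cup E_0\cup\Gamma)$. Maps that are constant on $\Gamma$ factor through $\pi$. Hence $\psi_0$ induces a map $\psi:B\to\mathbb S^k$, which extends to $P$ if and only if (3) is solvable. Also $B\ne P$, since $\dim B<2k=\dim P$.

The construction is effective. The subdivision and the rational points of step 4 can be found by enumeration, because their required properties are finitely many linear tests. Finally, $\psi$ can be replaced by a simplicial approximation. □

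## 4. Decidability of optimality conditions and qualifications

We can now classify all pairs $(n,r)$.

**Theorem 4.1.** Consider rational PL data with $n$ variables and $r\ge1$ equality constraints.

(a) A single algorithm decides stationarity in all the cases $r=1$, $r$ even, and $n\le2r-1$.

(b) For each odd $r\ge3$ and each $n\ge2r$, stationarity is undecidable. This holds already with one objective and no inequality constraint. It also holds with any fixed number of linear objectives and one inequality constraint.

(c) Statements (a) and (b) remain true for the property of being qualified.

*Proof.* (a) By Theorem 3.1 and Remark 3.1, we have to solve an extension problem with $k=r-1$ on a subcomplex of a sphere of dimension $n-1$. If $r=1$ or $r$ is even, use Proposition 2.1(a). If $n\le2r-1$, then $n-1\le2k$ and Theorem 3.2 applies.

(b) Let $k=r-1$, and let $(P,B,\psi)$ be as in Theorem 3.3. Since $n-1\ge2k+1$, a rational affine embedding places $P$ in the relative interior of the facet $\{v_n=1\}$ of $\Sigma$. Triangulate $\Sigma$ so that $P$ and $B$ are full subcomplexes. After subdivision and simplicial approximation, $\psi$ is a simplicial map into the boundary of the cross-polytope of $\mathbb R^r$. At the vertices $w$ define
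$$F(w)=\begin{cases}-1&w\in P,\\ 0&w\notin P,\end{cases}\qquad H(w)=\begin{cases}\psi(w)&w\in B,\\ 0&w\notin B.\end{cases}$$
Extend these maps affinely over the simplices, and then by positive homogeneity.

For the datum $(F,H)$, with no inequality constraint, $U\cap\Sigma$ is the open star of $P$. Since $B$ is full, $(U\setminus Z)\cap\Sigma$ is the open star of $B$. Moreover $H|_B=\psi$. By (T2), Lemma 2.1 and Theorem 3.1, the datum is stationary if and only if $\psi$ extends to $P$. This is undecidable.

For the second variant, use this $F$ as the derivative of the inequality constraint, and let every objective have derivative $-v_n$. The open star of $P$ lies in $\{v_n=1\}$, so $U$ is unchanged.

(c) Condition (KT) need only be tested at the vertices of a triangulation on which the datum is affine. It is therefore decidable by linear programming, and (a) carries over. In the data constructed for (b), a vertex of $P$ outside $B$ belongs to $U\cap Z$, so (KT) fails. These data are qualified exactly when they are not stationary. □

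The next corollary shows that, in the undecidable range, no checkable multiplier rule extracts all the information contained in the derivatives.

**Corollary 4.1.** Let $r\ge3$ be odd and $n\ge2r$.

(a) Every necessary condition for local Pareto minimality that depends only on the datum, and is decidable for rational PL data, is satisfied by infinitely many nonstationary rational PL data.

(b) Every stationary rational PL datum has a semialgebraic realization with a local Pareto minimum at $0$. However, no computable function of the datum bounds the number and the degrees of the polynomials needed to describe the graph of such a realization.

*Proof.* (a) The condition holds for all stationary data, and equality of rational PL maps is decidable. If there were only finitely many exceptions, stationarity would be decidable.

(b) Existence is part of Theorem 3.1. Given a bound, the existence of a realization within that bound and with a minimum at $0$ is a sentence of the first-order theory of the reals. A computable bound would therefore make stationarity decidable by Tarski's theorem. □

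The convexity hypothesis (H4) of [6], that the $F_i$ and $G_j$ are convex, restores decidability even for nonsmooth equality constraints.

**Theorem 4.2.** Let $D$ be a PL datum for which $U$ is empty or contractible. This is the case if all $F_i$ and $G_j$ are convex, or merely quasiconvex. Then $D$ is stationary if and only if
$$H:U\setminus Z\to\mathbb R^r\setminus\{0\}\quad\text{is null-homotopic.}\tag{5}$$
For rational data of this kind, a single algorithm decides stationarity and the property of being qualified, for all $n$ and $r$.

*Proof.* Every map defined on $U$ is null-homotopic, and constant maps extend to $U$. So (5) is statement (c) of Theorem 3.1. By (1) and (T2), it holds if and only if the simplicial map of Remark 3.1 is null-homotopic. This is decidable by Proposition 2.1(b), and (KT) is decidable as before. □

**Remark 4.1.** For linear data, (5) is the Fritz John condition. If $H$ is not onto, or if $U\cap Z=\emptyset$, then (5) holds. Otherwise, a small $(r-1)$-sphere centered at a point of $U\cap Z$, in a plane complementary to $Z$, is mapped with degree $\pm1$, and (5) fails. Motzkin's alternative theorem gives the usual multiplier form.

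The Abadie equality for the tangent cone behaves differently from the weakest qualification: one can always decide whether rational PL derivatives guarantee it. Put
$$C=\{v:G(v)\le0,\ H(v)=0\},\qquad C_0=\{v:G(v)<0,\ H(v)=0\}.$$
Fix a triangulation of $\Sigma$ on whose simplices every component of $G$ and $H$ is affine and does not change sign. For $v\in\Sigma$, let $\operatorname{St}(v)$ be the union of the open simplices whose closures contain $v$.

**Proposition 4.1.** Let $G$ and $H$ be PL. Then $T(S,0)=C$ for every realization of the constraints if and only if

(i) $C\cap\Sigma\subset\operatorname{cl}C_0$, and

(ii) for each $v\in C_0\cap\Sigma$, the map $H:\operatorname{St}(v)\setminus Z\to\mathbb R^r\setminus\{0\}$ is not null-homotopic.

For rational data these conditions are decidable, for all $n$ and $r$.

*Proof.* Hadamard differentiability gives $T(S,0)\subset C$.

For $0<\varepsilon\le1$, the set $V_\varepsilon=v+\varepsilon(\operatorname{St}(v)-v)$ is a contractible open neighborhood of $v$ in $\Sigma$. Let $\beta_v$ be the barycentric coordinate of $v$ in the stellar subdivision at $v$. The positively homogeneous extension $F_\varepsilon$ of $1-\varepsilon-\beta_v$ is PL, and it is negative exactly on the cone over $V_\varepsilon$.

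Homotheties with center $v$ and ratio in $(0,1]$ map each open simplex of $\operatorname{St}(v)$ into itself. Hence the inclusion $V_\varepsilon\setminus Z\subset\operatorname{St}(v)\setminus Z$ is a homotopy equivalence. If $v\in C_0$, then $G<0$ on $\operatorname{St}(v)$. In that case Theorem 4.2 shows that $(F_\varepsilon,G,H)$ is stationary if and only if (ii) fails at $v$.

If (i) fails at $v$, then $\operatorname{St}(v)$ misses $C_0$. The datum $(F_1,G,H)$ then has $U\cap Z=\emptyset$ and is stationary by Theorem 3.1. So the failure of either condition at $v$ yields a realization of $(F_1,G,H)$ with a local minimum at $0$. For this realization $F_1\ge0$ on $T(S,0)$, and therefore $v\in C\setminus T(S,0)$.

Conversely, suppose that some $v\in C_0\cap\Sigma$ is not in $T(S,0)$ for some realization. For small $\varepsilon$, the origin is then a local minimum of $F_\varepsilon$ on $S$, so (ii) fails. Thus (ii) gives $C_0\subset T(S,0)$. Since the tangent cone is closed, (i) then gives $C\subset T(S,0)$.

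Both conditions need only be checked at the barycenters of the simplices. Condition (i) is combinatorial, and (ii) is decidable by Theorem 4.2. □

The first example shows condition (5) discarding a point by means of a higher homotopy group.

**Example 4.1.** Let $n=5$, $r=3$, $m=0$ and $F(v)=(v_1-v_5,\,-v_1-v_5)$. The function $\omega(a,b)=|a+b|-|a-b|$ has the sign of $ab$. Put
$$H(v)=\big(\omega(v_1,v_3)+\omega(v_2,v_4),\ \ \omega(v_2,v_3)-\omega(v_1,v_4),\ \ |v_1|+|v_2|-|v_3|-|v_4|\big).$$
If the first two components vanish, the signs $s_i$ of the $v_i$ satisfy $(s_1+\mathrm is_2)(s_3-\mathrm is_4)=0$. If the third vanishes too, then $v_1=\dots=v_4=0$.

The same reasoning applies when $\omega(a,b)$ is replaced by $(1-t)\omega(a,b)+2tab$ and each $|v_i|$ in the third component by $(1-t)|v_i|+tv_i^2$, for $0\le t\le1$. At $t=1$ we obtain the Hopf map. Since $U=\{v_5>|v_1|\}$, we have $U\setminus Z\simeq\mathbb S^3$, and $H$ represents a generator of $\pi_3(\mathbb S^2)$.

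So (5) fails, and no problem with these derivatives has a local weak Pareto minimum at $0$. By contrast, the Fritz John rule written with the Clarke subdifferentials of the derivatives is satisfied, because $0$ is a Clarke subgradient of $H_3$ at the origin.

One might try to pass from odd to even $r$ by adding a variable and an equation that sets it to zero. The last example shows why this fails.

**Example 4.2.** Keep $F$ as above. Let $H$ be a positively homogeneous PL map of $(v_1,\dots,v_4)$ that vanishes only at the origin of $\mathbb R^4$ and represents twice the generator of $\pi_3(\mathbb S^2)\cong\mathbb Z$. By Theorem 4.2 this datum is not stationary.

Now add a variable $v_6$ and replace $H$ by $(H,v_6)$. The new map represents the suspension of the previous class, which is zero in $\pi_4(\mathbb S^3)\cong\mathbb Z/2$. Hence the enlarged datum is stationary. Its realizations may couple the new variable and equation to the old ones through higher-order terms, and this freedom is enough to make the origin a minimum.

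## References

[1] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner, Extendability of continuous maps is undecidable. *Discrete Comput. Geom.* **51** (2014) 24–66.

[2] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner, Polynomial-time computation of homotopy groups and Postnikov systems in fixed dimension. *SIAM J. Comput.* **43** (2014) 1728–1780.

[3] M.V. Dolgopolik, A new constraint qualification and sharp optimality conditions for nonsmooth mathematical programming problems in terms of quasidifferentials. *SIAM J. Optim.* **30** (2020) 2603–2627.

[4] M. Filakovský and L. Vokřínek, Are two given maps homotopic? An algorithmic viewpoint. *Found. Comput. Math.* **20** (2020) 311–330.

[5] P. Franek and M. Krčál, Robust satisfiability of systems of equations. *J. ACM* **62** (2015), Art. 26. Numbering as in arXiv:1402.0858.

[6] G. Giorgi, B. Jiménez and V. Novo, On constraint qualifications in directionally differentiable multiobjective optimization problems. *RAIRO Oper. Res.* **38** (2004) 255–274.

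[7] H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data. *SIAM J. Control* **12** (1974) 229–236.

[8] A. Hatcher, *Algebraic Topology*. Cambridge University Press (2002).

[9] T. Maeda, Constraint qualifications in multiobjective optimization problems: differentiable case. *J. Optim. Theory Appl.* **80** (1994) 483–500.

[10] F. Manin, Rational homotopy type and computability. *Found. Comput. Math.* **23** (2023) 1817–1849.

[11] Yu.V. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press (1993).

[12] S. Scholtes, *Introduction to Piecewise Differentiable Equations*. Springer (2012).

[13] L. Vokřínek, Decidability of the extension problem for maps into odd-dimensional spheres. *Discrete Comput. Geom.* **57** (2017) 1–11. Numbering as in arXiv:1401.3758.

[14] G.W. Whitehead, *Elements of Homotopy Theory*. Springer (1978).
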